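\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sdp}{s_{dp}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\topr}{\overset{p}{\to}}

\title{A Short Proof of the Central Limit Theorem\\
for the Particle Filter on Privatized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sanghi and Awan introduced a particle filter for posterior distributions
given a differentially private statistic. Their main theoretical result is a
central limit theorem, obtained from three limit theorems of Chopin. We give a
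self-contained proof that consists of one induction on characteristic
functions. The induction proves the law of large numbers and the central limit
theorem together, because the Taylor remainder at one iteration is an admissible
test function at the iteration before. The proof (i) allows unbounded weights and
test functions, (ii) requires only that the asymptotic variance be finite, and
(iii) uses no truncation, no Lindeberg or Lyapunov condition, and no limit
theorem for triangular arrays or martingales. The original theorem is formulated
and proved for the population importance weights. For the mixture weights that
replace them in computation, we show that the same hypotheses are not sufficient,
and we prove a central limit theorem under an envelope condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Under differential privacy \citep{dwork2006}, an analyst sees only a randomized
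summary $\sdp$ of a confidential database $x$. The likelihood of a parameter
$\theta$ is then an integral over all databases, and the posterior must usually
be simulated. \citet{gong2022} does this exactly by rejection sampling.
\citet{chen2025} place her rejection step inside a particle filter that raises
the privacy budget gradually to its true value. They call the resulting sampler
DP-PF.

The Monte Carlo error of DP-PF is described by a central limit theorem (CLT).
Its proof in \citet{chen2025} invokes three lemmas of \citet{chopin2004}, one
each for propagation, reweighting and resampling. Those lemmas in turn rest on a
conditional CLT for triangular arrays and on a law of large numbers for the
particles. We show that the textbook proof of the i.i.d.\ CLT, which expands an
exponential and applies $(1+c/N)^N\to e^c$, can replace all of this.

\medskip\noindent\textbf{Our Contributions.}
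The idea is to prove slightly more. We find the limit law of the particle average
of $\sqrt N\psi+g_N$, where $\psi$ is centered and $g_N$ is \emph{any} sequence
that converges in $L^1$. Conditioning the characteristic function on the past
produces averages of exactly this form, one iteration earlier, so the induction
closes. The resulting argument
\begin{itemize}
\item proves the CLT of \citet{chen2025} with the recursive variance used there,
and with second moments in place of moments of order $2+\zeta$,
\item gives consistency for all integrable functions as the case $\psi=0$,
\item treats resampling, propagation, rejection and reweighting in one step, and
\item takes less than a page (Appendix~\ref{app:main}), using only dominated
convergence, Slutsky's lemma and L\'evy's continuity theorem.
\end{itemize}
The pseudocode of DP-PF estimates the importance weights from the previous
particles, whereas the hypotheses, variance and proof of its CLT refer to the
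population weights. We treat the estimated weights separately. For them the CLT
can fail under the original hypotheses, and it holds, with a smaller variance,
under an additional condition.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:background} fixes the model and notation.
Section~\ref{sec:algorithm} describes the sampler, and
Sections~\ref{sec:consistency} and~\ref{sec:clt} state consistency and the CLT.
Section~\ref{sec:mixture} concerns the estimated weights, and
Section~\ref{sec:discussion} discusses limitations. All proofs are in
Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Related Work.}
Proofs of CLTs for particle filters, which go back to \citet{delmoral1999},
fall mostly into two groups. The first writes the error as a martingale and
applies a martingale CLT \citep{delmoral2004,chan2013}. The second uses induction
over the iterations \citep{chopin2004,kunsch2005,cappe2005,douc2008}; see
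\citet{chopin2020} for a textbook account. The inductive proofs first obtain a
law of large numbers, and then use it to verify the hypotheses of a conditional
CLT. Second moments are known to suffice: see \citet{cappe2005},
\citet{douc2008} and \citet[Theorem~3.2]{rohrbach2022}, who work with general
limit theorems for triangular arrays. What we offer is therefore a simpler proof,
and we do not claim the weaker moment condition as new.

Our proof belongs to the second group and borrows from it. Viewing each
generation as an i.i.d.\ sample from a random mixture, with or without rejection,
follows \citet{kunsch2005}, which is the closest earlier argument. The operators
$Q_t$ below are the usual Feynman--Kac operators \citep{delmoral2004}.
Conditioning inside a characteristic function is standard \citep{chopin2004}, and
a law of large numbers for varying bounded test functions appears in
\citet{beskos2016}. We have not found elsewhere the joint induction hypothesis of
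Proposition~\ref{prop:main}. It is this hypothesis that removes both the separate
law of large numbers and the conditional CLT.

Mixture weights are familiar from approximate Bayesian computation
\citep{beaumont2009}, where the need for the kernel to cover the tails of the
target is well recognized \citep{filippi2013}. \citet{crucinio2023} prove a CLT
for such weights, for bounded test functions and under two-sided bounds on the
weights. Theorem~\ref{thm:mixture}(ii) is a counterpart of their result that
allows a rejection step and unbounded functions.

\section{Background}\label{sec:background}

In this section, we introduce the target distributions and record two elementary
facts.

\subsection{Differential Privacy}

The parameter has prior density $\pi_0$, the database has law
$f(\cdot\mid\theta)$, and a mechanism with budget $\epsilon$ releases $\sdp$ with
density $m_\epsilon(\cdot\mid x)$. We hold $\sdp$ fixed, along with a schedule
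$\epsilon_1<\dots<\epsilon_T=\epsilon$. Write $z=(\theta,x)$ and
\[
\Pi_0(dz)=\pi_0(\theta)\,d\theta\,f(dx\mid\theta),\qquad
r_t(x)=\frac{m_{\epsilon_t}(\sdp\mid x)}{\sup_{x'}m_{\epsilon_t}(\sdp\mid x')}.
\]
The private posterior at budget $\epsilon_t$ is $\Pi_t=r_t\Pi_0/c_t$, where
$c_t=\int r_t\,d\Pi_0>0$. The only property of the mechanism that we use is
$0\le r_t\le1$.

\subsection{Particle Filters}

For a measure $\nu$, a kernel $M$ and a function $g$, we write
$\nu g=\nu(g)=\int g\,d\nu$, $Mg=\int M(\cdot,dz)g(z)$ and $(\nu M)g=\nu(Mg)$.
The particles at iteration $t$ are $Z_t^1,\dots,Z_t^N$. Their unweighted
empirical measure is $\mu_t^N=N^{-1}\sum_j\delta_{Z_t^j}$, and $\mathcal G_t$ is
the $\sigma$-field generated by the iterations before $t$. All limits are as
$N\to\infty$ with $t$ fixed.

The first fact is that, for real $y$ and $y'$,
\begin{equation}\label{eq:taylor}
|e^{\ii y}-e^{\ii y'}|\le|y-y'|,\qquad |e^{\ii y}-1-\ii y|\le y^2/2 .
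\end{equation}
The second is that, for complex random variables with $|1+C_N/N|\le1$,
\begin{equation}\label{eq:euler}
C_N\tod C\quad\Longrightarrow\quad \ex\,(1+C_N/N)^N\to\ex\,e^{C}.
\end{equation}
Indeed, $(1+c/N)^N\to e^c$ uniformly on bounded sets. Hence
$(1+C_N/N)^N\tod e^C$, and these variables are bounded by $1$.

\section{Particle Filter for Differential Privacy}\label{sec:results}

In this section, we describe the law of the DP-PF particles and state our
results.

\subsection{Algorithm}\label{sec:algorithm}

At $t=0$, the particles are i.i.d.\ from $\Pi_0$ and equally weighted. For
$t\ge1$, let $\hat\Pi_{t-1}$ be the weighted empirical measure of the previous
iteration. Each new particle is generated independently, as follows.

\smallskip
\emph{Step 1. Resampling.} Draw an ancestor $\theta'$ from $\hat\Pi_{t-1}$.

\emph{Step 2. Propagation and rejection.} Draw $\theta$ from a kernel with
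density $K_t(\theta',\cdot)$, and draw $x\sim f(\cdot\mid\theta)$. Accept
$(\theta,x)$ with probability $1_{\{\pi_0(\theta)>0\}}r_t(x)$, and otherwise
repeat this step.

\smallskip
Let $a_t(\theta')$ be the probability that one attempt succeeds. It must be
positive for the loop to end, and we assume that it is. Given the ancestor, the
accepted pair has law
\begin{equation}\label{eq:M}
M_t(\theta',dz)=\ell_t(\theta',\theta)\,\Pi_t(dz),\qquad
\ell_t(\theta',\theta)=\frac{c_t\,K_t(\theta',\theta)}{a_t(\theta')\,\pi_0(\theta)} .
\end{equation}
This is the kernel denoted $K_t(\theta',\cdot\mid A_t)$ by \citet{chen2025}.
Parts of their analysis instead draw a new ancestor after each rejection. To
cover that variant as well, replace $a_t(\theta')$ in \eqref{eq:M} by the constant
$\Pi_{t-1}(a_t)$. In both variants, $h_t:=\Pi_{t-1}M_t$ is a probability measure,
and given $\mathcal G_t$ the particles are i.i.d.\ with law
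\begin{equation}\label{eq:hN}
h_t^N=\frac{\hat\Pi_{t-1}M_t}{\hat\Pi_{t-1}(M_t1)} .
\end{equation}

\emph{Step 3. Reweighting.} We have $h_t=q_t\Pi_t$, where
$q_t(\theta)=\Pi_{t-1}\big(\ell_t(\cdot,\theta)\big)$. The importance weight is
$w_t=d\Pi_t/dh_t=1/q_t$. As in \citet{chen2025}, it is assumed to be well
defined, that is, $q_t>0$ almost everywhere under $\Pi_t$. With $h_0=h_0^N=\Pi_0$
and $w_0=1$, the estimator of $\ex_t[\varphi]:=\Pi_t\varphi$ is
\begin{equation}\label{eq:estimator}
\hat\ex_t[\varphi]=\hat\Pi_t\varphi=\frac{\mu_t^N(w_t\varphi)}{\mu_t^N(w_t)} .
\end{equation}

The measures $h_t$ and $\Pi_t$ have the same null sets, and by \eqref{eq:M} the
particles almost surely avoid any given null set. We therefore ignore null sets
below.

The whole algorithm is summarized by the operator $Q_tg=w_{t-1}\,M_tg$, for
$t\ge1$. Substituting \eqref{eq:estimator} into \eqref{eq:hN} gives
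\begin{equation}\label{eq:step}
h_t^Ng=\frac{\mu_{t-1}^N(Q_tg)}{\mu_{t-1}^N(Q_t1)} .
\end{equation}
Since $w_{t-1}h_{t-1}=\Pi_{t-1}$ and $|Q_tg|\le Q_t|g|$, every $g\in L^1(h_t)$
satisfies
\begin{equation}\label{eq:contraction}
h_{t-1}(Q_tg)=h_tg,\qquad h_{t-1}|Q_tg|\le h_t|g| .
\end{equation}
Thus $Q_t$ preserves means and is a contraction from $L^1(h_t)$ to
$L^1(h_{t-1})$.

\subsection{Consistency}\label{sec:consistency}

Throughout, $\varphi$ is a measurable function of $z$ with values in
$\mathbb R^d$ and $\Pi_t|\varphi|=h_t|w_t\varphi|<\infty$.

\begin{theorem}[Consistency]\label{thm:consistency}
We have $\hat\ex_t[\varphi]\topr\ex_t[\varphi]$.
\end{theorem}

\begin{remark}
\citet{chen2025} state this convergence almost surely. Such a statement depends
on the joint law of runs with different $N$, and for independent runs a first
moment is not enough \citep[see also][Section~4]{rohrbach2022}. For example, if
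$K_1(\theta',\cdot)=\pi_0$ and $r_1\equiv1$, then $\hat\ex_1[\varphi]$ is the mean
of $N$ i.i.d.\ variables. If their variance is infinite, then
$\sum_N\pr(|\hat\ex_1[\varphi]-\ex_1[\varphi]|>\delta)=\infty$ for some
$\delta>0$ \citep{erdos1949}, and the second Borel--Cantelli lemma rules out
almost sure convergence. Our proof of the CLT does not use almost sure
convergence.
\end{remark}

\subsection{Central Limit Theorem}\label{sec:clt}

Let $\bar\varphi=\varphi-\ex_t[\varphi]$, and define
\[
\psi_t=w_t\bar\varphi,\qquad \psi_{s-1}=Q_s\psi_s\quad(s=t,\dots,1).
\]
By \eqref{eq:contraction}, each $\psi_s$ is $h_s$-integrable with mean zero.

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
If $h_s(|\psi_s|^2)<\infty$ for $s=0,\dots,t$, then
\[
\sqrt N\big(\hat\ex_t[\varphi]-\ex_t[\varphi]\big)\tod
\mathcal N\big(0,V_t(\varphi)\big),\qquad
V_t(\varphi)=\sum_{s=0}^t h_s\big(\psi_s\psi_s^\top\big).
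\]
\end{theorem}

The hypothesis says only that $V_t(\varphi)$ is finite. The recursive conditions
of \citet{chen2025} ask that $w_t\varphi$, $Q_t(w_t\varphi)$,
$Q_{t-1}Q_t(w_t\varphi),\dots$ have finite moments of order $2+\zeta$ under
$h_t,h_{t-1},h_{t-2},\dots$, and that the same hold for $\varphi\equiv1$. By
linearity, these conditions imply ours. Appendix~\ref{app:variance} checks that
$V_t$ solves their variance recursion, so Theorem~\ref{thm:clt} contains their
CLT.

\subsection{Mixture Weights}\label{sec:mixture}

The weight $w_t$ involves an integral against $\Pi_{t-1}$. In computation
\citep[Algorithm~3, Line~11]{chen2025}, this integral is replaced by a sum over
the previous particles. In our notation, $w_t$ is replaced in
\eqref{eq:estimator} by
\[
w_t^N=\frac1{q_t^N},\qquad
q_t^N(\theta)=\frac{dh_t^N}{d\Pi_t}(z)
=\frac{\hat\Pi_{t-1}\big(\ell_t(\cdot,\theta)\big)}{\hat\Pi_{t-1}(M_t1)} .
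\]
Up to a constant, $w_t^N$ is the prior density divided by a mixture of the
kernels $K_t$. The conditional law \eqref{eq:hN} still holds. The next result is
not needed for Theorem~\ref{thm:clt}.

\begin{theorem}[Mixture Weights]\label{thm:mixture}
Suppose that the mixture weights are used at every iteration $t\ge1$.
\begin{enumerate}
\item[(i)] We have $\hat\ex_t[\varphi]\topr\ex_t[\varphi]$.
\item[(ii)] If $w_t^N\le W$ almost surely for all $N$, where $W$ is a nonrandom
function with $\Pi_t(W|\bar\varphi|^2)<\infty$, then
$\sqrt N(\hat\ex_t[\varphi]-\ex_t[\varphi])\tod
\mathcal N\big(0,h_t(\psi_t\psi_t^\top)\big)$.
\item[(iii)] There is a model with $w_1\equiv1$, and an indicator function
$\varphi$, for which $\sqrt N(\hat\ex_1[\varphi]-\ex_1[\varphi])\topr+\infty$.
\end{enumerate}
\end{theorem}

The example in (iii) satisfies every moment condition of \citet{chen2025}. Their
CLT therefore cannot be extended to the mixture weights without a further
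hypothesis. Under the hypothesis in (ii), only the last term of $V_t(\varphi)$
remains.

\begin{remark}
Suppose that $0<k_-\le K_t(\theta',\theta)\le k_+$ on the support of the prior,
as for a Gaussian kernel on a bounded parameter space. As $\theta'$ varies, the
densities $\ell_t(\theta',\cdot)$ in \eqref{eq:M} stay within a factor
$(k_+/k_-)^2$ of one another. In both variants, $q_t^N$ and $q_t$ are mixtures of
these densities. Hence $W=(k_+/k_-)^2w_t$ is an envelope, and (ii) needs only
$h_t(|w_t\bar\varphi|^2)<\infty$.
\end{remark}

\section{Discussion and Directions for Future Work}\label{sec:discussion}

The proof of Theorem~\ref{thm:clt} uses only conditional i.i.d.\ sampling,
\eqref{eq:step} and \eqref{eq:contraction}. It therefore applies without change
to other particle filters with multinomial resampling, and in particular to the
setting of \citet[Theorem~1]{chopin2004}. It does not cover residual or
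systematic resampling, where the particles are not conditionally i.i.d. As in the
theory of \citet{chen2025}, the kernels and the schedule are fixed in advance. We
have not considered their estimators of the variance or of the marginal
likelihood.

For mixture weights, the envelope condition can fail when the kernel has lighter
tails than the prior. It would be useful to know for which such pairs a CLT still
holds.

\appendix

\section{Proofs and Technical Details}\label{app:proofs}

\subsection{On the Consistency and the CLT}\label{app:main}

For real $\psi\in L^1(h_t)$, define $\sigma_t^2(\psi)\in[0,\infty]$ by
\[
\sigma_0^2(\psi)=h_0(\psi^2),\qquad
\sigma_t^2(\psi)=h_t(\psi^2)+\sigma_{t-1}^2(Q_t\psi).
\]

\begin{proposition}\label{prop:main}
Let $\psi,g,g_1,g_2,\ldots\in L^1(h_t)$ be real and nonrandom. Suppose that
$h_t\psi=0$, $\sigma_t^2(\psi)<\infty$, and $g_N\to g$ in $L^1(h_t)$. Then
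\[
S_N:=\mu_t^N\big(\sqrt N\psi+g_N\big)\tod\mathcal N\big(h_tg,\sigma_t^2(\psi)\big).
\]
In particular, taking $\psi=0$, we have $\mu_t^Ng_N\topr h_tg$.
\end{proposition}

\begin{proof}
We use induction on $t$. The hypotheses are preserved when $\psi$, $g_N$ and $g$
are multiplied by a real number. By L\'evy's continuity theorem, it is thus enough
to show that $\ex\,e^{\ii S_N}\to\exp\{\ii h_tg-\sigma_t^2(\psi)/2\}$.

Define $R_N$ by
\[
\exp\Big(\frac{\ii\psi}{\sqrt N}+\frac{\ii g_N}{N}\Big)
=1+\frac{\ii\sqrt N\psi+R_N}{N}.
\]
By \eqref{eq:taylor}, replacing $g_N$ by $g$ changes $R_N$ by at most $|g_N-g|$.
After this replacement, $R_N$ is bounded by $|g|+\psi^2/2$, again by
\eqref{eq:taylor}, and it converges pointwise to $R:=\ii g-\psi^2/2$. By
dominated convergence,
\begin{equation}\label{eq:remainder}
R_N\to R\quad\text{in }L^1(h_t).
\end{equation}
Given $\mathcal G_t$, the particles are i.i.d.\ with law $h_t^N$, so
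\[
\ex\big[e^{\ii S_N}\mid\mathcal G_t\big]=(1+C_N/N)^N,\qquad
C_N=h_t^N\big(\ii\sqrt N\psi+R_N\big).
\]
If $t=0$, then $C_N=h_0R_N\to h_0R$, and \eqref{eq:euler} gives the claim. If
$t\ge1$, then \eqref{eq:step} gives
\[
C_N=\frac{\ii\,\mu_{t-1}^N(\sqrt N\,Q_t\psi)+\mu_{t-1}^N(Q_tR_N)}
{\mu_{t-1}^N(Q_t1)} .
\]
By \eqref{eq:contraction} and \eqref{eq:remainder}, $Q_t\psi$ has mean zero and
$Q_tR_N\to Q_tR$ in $L^1(h_{t-1})$. The induction hypothesis therefore applies to
all three averages (to the real and imaginary parts of the second):
\[
\mu_{t-1}^N(\sqrt N\,Q_t\psi)\tod G\sim\mathcal N\big(0,\sigma_{t-1}^2(Q_t\psi)\big),
\qquad
\mu_{t-1}^N(Q_tR_N)\topr h_tR,\qquad
\mu_{t-1}^N(Q_t1)\topr1 .
\]
Slutsky's lemma gives $C_N\tod\ii G+h_tR$. By \eqref{eq:euler},
\[
\ex\,e^{\ii S_N}\to\ex\,e^{\ii G+h_tR}
=\exp\Big\{\ii h_tg-\tfrac12h_t(\psi^2)-\tfrac12\sigma_{t-1}^2(Q_t\psi)\Big\}.
\qedhere
\]
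\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:consistency} and~\ref{thm:clt}]
Proposition~\ref{prop:main} with $\psi=0$ gives $\mu_t^N(w_t)\topr1$ and,
coordinatewise, $\mu_t^N(w_t\varphi)\topr\ex_t[\varphi]$. This proves
Theorem~\ref{thm:consistency}. For $v\in\mathbb R^d$, Proposition~\ref{prop:main}
with $\psi=v^\top\psi_t$ and $g_N=0$ gives
\[
v^\top\sqrt N\big(\hat\ex_t[\varphi]-\ex_t[\varphi]\big)
=\frac{\mu_t^N(\sqrt N\,v^\top\psi_t)}{\mu_t^N(w_t)}
\tod\mathcal N\big(0,\sigma_t^2(v^\top\psi_t)\big).
\]
Since $\sigma_t^2(v^\top\psi_t)=v^\top V_t(\varphi)v$ and $v$ is arbitrary,
Theorem~\ref{thm:clt} follows.
\end{proof}

\subsection{On the Form of the Variance}\label{app:variance}

With the Markov kernel $M_t$ of \eqref{eq:M}, \citet{chen2025} define the
variance by
\[
\check V_t(\psi)=\widetilde V_{t-1}(M_t\psi)+\Pi_{t-1}\big(\var_{M_t}\psi\big),
\qquad
V_t(\varphi)=\check V_t(w_t\bar\varphi),\qquad
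\widetilde V_t=V_t+\var_{\Pi_t}.
\]
By the law of total variance, these equations reduce to
\[
V_t(\varphi)=h_t(\psi_t\psi_t^\top)+V_{t-1}(M_t\psi_t).
\]
The function $M_t\psi_t$ has mean zero under $\Pi_{t-1}$, and
$w_{t-1}M_t\psi_t=\psi_{t-1}$. Starting from $V_0=\var_{\Pi_0}$, the recursion
therefore unrolls to the sum in Theorem~\ref{thm:clt}.

The term $s=0$ comes from resampling the initial particles, as their Algorithm~3
does. The starting value in their appendix, $\widetilde V_0=\var_{\Pi_0}$, omits
this term. It corresponds to drawing the first ancestors directly from the prior.
In that case $h_1^N=h_1$, and the same proof, with the induction started at $t=1$,
gives the sum over $s\ge1$.

\subsection{On the Mixture Weights}\label{app:mixture}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
As above, we may take $d=1$. Place all runs on one probability space. Since
$h_t^N=q_t^N\Pi_t$, for any nonrandom real function $F$ we have
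\begin{equation}\label{eq:mixcf}
\ex\big[e^{\ii\mu_t^N(w_t^NF)}\mid\mathcal G_t\big]=(1+C_N/N)^N,\qquad
C_N=\Pi_t\Big[Nq_t^N\big(e^{\ii F/(Nq_t^N)}-1\big)\Big],
\end{equation}
where the integrand is $0$ wherever $q_t^N=0$.

(i) We use induction on $t$; the case $t=0$ is Theorem~\ref{thm:consistency}. For
$\Pi_t$-almost every $\theta$, the function $\ell_t(\cdot,\theta)$ is
$\Pi_{t-1}$-integrable with mean $q_t(\theta)\in(0,\infty)$. Also
$\Pi_{t-1}(M_t1)=1$. The induction hypothesis gives
$q_t^N(\theta)\topr q_t(\theta)$ for such $\theta$. By Fubini's theorem and
bounded convergence, $q_t^N\to q_t$ in $\pr\otimes\Pi_t$-measure.

Take $F=g\in L^1(\Pi_t)$. The integrand in \eqref{eq:mixcf} is bounded by $|g|$
and converges in measure to $\ii g$. Dominated convergence gives
$C_N\to\ii\Pi_tg$ in $L^1(\pr)$. Applying \eqref{eq:euler} for every real multiple
of $g$, we obtain $\mu_t^N(w_t^Ng)\topr\Pi_tg$. The choices $g=\varphi$ and $g=1$
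prove (i).

(ii) Take $F=\sqrt N\bar\varphi$. Since $\Pi_t\bar\varphi=0$, we may subtract
$\ii\sqrt N\bar\varphi$ from the integrand in \eqref{eq:mixcf}. The new integrand
vanishes where $\bar\varphi=0$. Almost everywhere else, $q_t^N\ge1/W>0$, and by
\eqref{eq:taylor} the integrand is bounded by
$\bar\varphi^2/(2q_t^N)\le W\bar\varphi^2/2$. It converges in measure to
$-w_t\bar\varphi^2/2$. Hence
$C_N\to-\Pi_t(w_t\bar\varphi^2)/2=-h_t(\psi_t^2)/2$ in $L^1(\pr)$. Applying
\eqref{eq:euler} for every real multiple of $\varphi$ gives
$\mu_t^N(\sqrt Nw_t^N\bar\varphi)\tod\mathcal N(0,h_t(\psi_t^2))$. It remains to
divide by $\mu_t^N(w_t^N)\topr1$.

(iii) For $k\ge1$, let the prior density on $I_k=[k,k+1)$ be the constant
$p_k=k^{-1/4}-(k+1)^{-1/4}$. Let $K_1(\theta',\cdot)$ be uniform on the interval
$I_k$ that contains $\theta'$. Let the mechanism ignore the data, so that
$r_1\equiv1$. No proposal is rejected, $h_1=\Pi_1=\Pi_0$, and $w_1\equiv1$. Take
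$\varphi=1_{I_1}(\theta)$, so that $\ex_1[\varphi]=p_1$.

Let $n_k$ be the number of initial particles in $I_k$. Then $w_1^N=Np_k/n_k$ on
$I_k$. At most $N$ intervals are occupied and $p_k$ is decreasing, so
\[
b_N:=\sum_{k:\,n_k=0}p_k\ \ge\ \sum_{k>N}p_k=(N+1)^{-1/4}.
\]
Put $A_N=\mu_1^N(w_1^N\varphi)$ and $B_N=\mu_1^N(w_1^N)$. Given $\mathcal G_1$,
their means are $p_11_{\{n_1>0\}}$ and $1-b_N$, and each has variance at most
$\sum_{k:\,n_k>0}p_k^2/n_k$. Since $n_k$ is binomial,
\[
\ex\big[1_{\{n_k>0\}}/n_k\big]\le2\,\ex\big[1/(n_k+1)\big]\le2/(Np_k),
\]
so the expected value of this variance bound is at most $2/N$. Thus
$A_N=p_1+O_p(N^{-1/2})$ and $B_N=1-b_N+O_p(N^{-1/2})$. Finally, $B_N\topr1$ by the
proof of (i), and
\[
\sqrt N\big(\hat\ex_1[\varphi]-p_1\big)
=\frac{\sqrt N(A_N-p_1B_N)}{B_N}
=\frac{p_1\sqrt N\,b_N+O_p(1)}{B_N}\topr+\infty. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

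\bibitem[Beaumont et~al.(2009)]{beaumont2009}
M.~A. Beaumont, J.-M. Cornuet, J.-M. Marin, and C.~P. Robert.
Adaptive approximate Bayesian computation.
\emph{Biometrika}, 96(4):983--990, 2009.

\bibitem[Beskos et~al.(2016)]{beskos2016}
A.~Beskos, A.~Jasra, N.~Kantas, and A.~Thiery.
On the convergence of adaptive sequential Monte Carlo methods.
\emph{The Annals of Applied Probability}, 26(2):1111--1146, 2016.

\bibitem[Capp\'e et~al.(2005)]{cappe2005}
O.~Capp\'e, E.~Moulines, and T.~Ryd\'en.
\emph{Inference in Hidden Markov Models}. Springer, 2005.

\bibitem[Chan and Lai(2013)]{chan2013}
H.~P. Chan and T.~L. Lai.
A general theory of particle filters in hidden Markov models and some
applications.
\emph{The Annals of Statistics}, 41(6):2877--2904, 2013.

\bibitem[Chen et~al.(2025)]{chen2025}
Y.-W. Chen, P.~Sanghi, and J.~Awan.
Particle filter for Bayesian inference on privatized data.
arXiv:2505.00877, 2025.

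\bibitem[Chopin(2004)]{chopin2004}
N.~Chopin.
Central limit theorem for sequential Monte Carlo methods and its application to
Bayesian inference.
\emph{The Annals of Statistics}, 32(6):2385--2411, 2004.

\bibitem[Chopin and Papaspiliopoulos(2020)]{chopin2020}
N.~Chopin and O.~Papaspiliopoulos.
\emph{An Introduction to Sequential Monte Carlo}. Springer, 2020.

\bibitem[Crucinio and Johansen(2023)]{crucinio2023}
F.~R. Crucinio and A.~M. Johansen.
Properties of marginal sequential Monte Carlo methods.
arXiv:2303.03498, 2023.

\bibitem[Del~Moral(2004)]{delmoral2004}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with
Applications}. Springer, 2004.

\bibitem[Del~Moral and Guionnet(1999)]{delmoral1999}
P.~Del~Moral and A.~Guionnet.
Central limit theorem for nonlinear filtering and interacting particle systems.
\emph{The Annals of Applied Probability}, 9(2):275--297, 1999.

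\bibitem[Douc and Moulines(2008)]{douc2008}
R.~Douc and E.~Moulines.
Limit theorems for weighted samples with applications to sequential Monte Carlo
methods.
\emph{The Annals of Statistics}, 36(5):2344--2376, 2008.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, pages 265--284, 2006.

\bibitem[Erd\H{o}s(1949)]{erdos1949}
P.~Erd\H{o}s.
On a theorem of Hsu and Robbins.
\emph{The Annals of Mathematical Statistics}, 20(2):286--291, 1949.
Remark in 21(1):138, 1950.

\bibitem[Filippi et~al.(2013)]{filippi2013}
S.~Filippi, C.~P. Barnes, J.~Cornebise, and M.~P.~H. Stumpf.
On optimality of kernels for approximate Bayesian computation using sequential
Monte Carlo.
\emph{Statistical Applications in Genetics and Molecular Biology},
12(1):87--107, 2013.

\bibitem[Gong(2022)]{gong2022}
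R.~Gong.
Exact inference with approximate computation for differentially private data via
perturbations.
\emph{Journal of Privacy and Confidentiality}, 12(2), 2022.

\bibitem[K\"unsch(2005)]{kunsch2005}
H.~R. K\"unsch.
Recursive Monte Carlo filters: algorithms and theoretical analysis.
\emph{The Annals of Statistics}, 33(5):1983--2021, 2005.

\bibitem[Rohrbach and Jack(2022)]{rohrbach2022}
P.~B. Rohrbach and R.~L. Jack.
Convergence of random-weight sequential Monte Carlo methods.
arXiv:2208.12108, 2022.

\end{thebibliography}

\end{document}
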